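# Role Depth Determines the Cost of Compiling Horn Description Logic Ontologies into PDDL

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning tasks with a description logic ontology can be translated into PDDL by rewriting their queries into rules. Borgwardt et al. (2022) gave a polynomial rewriting into Datalog with stratified negation for Horn-ALCHOIQ. They ruled out polynomial compilations for Horn-SROIQ under a complexity assumption, and left Horn-SHOIQ open. We determine the cost of compilation across this range, up to a polynomial.

For Horn-SHOIQ ontologies in normal form, we compute in polynomial time a Datalog rewriting without negation, even for unions of conjunctive two-way regular path queries. For Horn-SROIQ, the cost depends on the nesting depth $d$ of role chains. For domains of size $n$ and $1\le d\le n$, the optimal worst-case size of a compilation that preserves plan size polynomially is $(2+n/d)^{\Theta(d)}$. This is polynomial for each fixed depth and $2^{\Theta(n)}$ in general. The lower bound needs no complexity assumption and already holds for instance queries over ELI with acyclic role chains.

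## 1 Introduction

A classical planning task consists of an initial state, a goal, and actions that change states. In the standard language PDDL, a fact that is neither stored nor derived is false. *Explicit-input knowledge and action bases (eKABs)* (Calvanese et al. 2016) instead interpret each state together with a description logic (DL) ontology, and let actions test what the two entail. To use existing planners for eKABs, one has to compile the ontology away. We ask how large the result must be.

The closest earlier work is by Borgwardt et al. (2022). They showed that rewritings of queries into Datalog with stratified negation (Datalog$^\neg$) yield compilations into PDDL, and constructed polynomial such rewritings for unions of conjunctive queries (UCQs) over Horn-ALCHOIQ. They also proved that Horn-SROIQ has no polynomial compilation that preserves plan size polynomially, provided that $\mathrm{ExpTime}^{\mathrm{NP}}\neq\mathrm{ExpTime}$. They left open the intermediate logic Horn-SHOIQ, which has transitive roles but no other role chains. More recent compilations address other semantics for action effects, over DL-Lite (Borgwardt, Nhu, and Röger 2026).

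The other rewritings that we know of do not close this gap. Those for Horn-SHOIQ (Ortiz, Rudolph, and Šimkus 2010) and Horn-SRIQ (Carral, González, and Koopmann 2019) preserve atomic queries. The UCQ rewriting for Horn-SHIQ is exponential (Eiter et al. 2012). Conjunctive path queries over Horn-SHOIQ can be answered in exponential time (Ortiz, Rudolph, and Šimkus 2011), but a time bound does not by itself give a small Datalog program that is independent of the data.

We measure an ontology by its size $n$ and by the *depth* $d$ to which its role chains are nested. Horn-SHOIQ ontologies have depth $0$. Let
$$\beta(n,d)=\Big(2+\frac{n}{d+1}\Big)^{d+1}.$$

Our first result is a rewriting of path queries over Horn-SROIQ ontologies in normal form, computable in time polynomial in $\beta(n,d)$ and the query size. Under the usual semantics without unique names, it uses no negation. For $d=0$, this answers the open question. It also strengthens the rewriting theorem of Borgwardt et al. in three respects: the logic is larger, the queries are more general, and the target language is weaker. The main new ingredient is a small set of positive rules that assembles query matches bottom-up from summaries of subtrees.

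We then prove a lower bound of $\beta(n,d)^{\Omega(1)}$ for all $1\le d\le n$. It applies to Datalog$^\neg$-rewritings and to compilations that preserve plan size polynomially. The conditional superpolynomial bound for Horn-SROIQ is thus replaced by an unconditional bound of $2^{\Omega(n)}$, which is optimal up to the constant in the exponent. The proof uses neither nominals nor counting.

## 2 Preliminaries

The size $\|\cdot\|$ of an expression is its number of symbols, where each name counts as one symbol.

**Description Logics.** A *role* is a binary predicate or its inverse, with $r^{--}=r$. A *TBox* $\mathcal T$ is a finite set of axioms in the following *normal form*. Here $A,A_i,B$ are concept names (unary predicates, including $\top$ and $\bot$), $r,r_i,t$ are roles, and $a$ is an object.

- (i) $A_1\sqcap\dots\sqcap A_k\sqsubseteq B$, with $k\ge0$
- (ii) $A\sqsubseteq\exists r.B$
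- (iii) $\exists r.A\sqsubseteq B$
- (iv) $A\sqsubseteq{\le}1\,r.B$
- (v) $A\sqsubseteq\{a\}$ and $\{a\}\sqsubseteq A$
- (vi) $A\sqsubseteq\exists r.\mathsf{Self}$ and $\exists r.\mathsf{Self}\sqsubseteq A$
- (vii) $\mathsf{Disj}(r,t)$
- (viii) $r_1\cdots r_k\sqsubseteq r$, with $k\ge1$

The semantics is the usual first-order one, without the unique name assumption. In particular, $\exists r.\mathsf{Self}$ denotes the elements with an $r$-loop, (vii) makes two roles disjoint, and the left side of (viii) is a composition of relations.

We assume that the *role inclusions* (viii) are closed under inversion, which at most doubles their size. An inclusion is *complex* if $k\geq2$. Read each inclusion $w\sqsubseteq r$ as a production $r\to w$, and let $L(r)$ be the set of all role words derivable from $r$, including $r$ itself. A role $r$ is *simple* if all words in $L(r)$ have length one. As usual, roles in (iv), in (vii), and on the left side of (vi) must be simple.

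**Definition 1.** A role $r$ is *composite* if it is the right side of a complex inclusion other than $rr\sqsubseteq r$. A *ranking* assigns a number $\mathrm{rk}(r)=\mathrm{rk}(r^-)\geq 0$ to each role such that every role inclusion has one of these forms:

- $rr\sqsubseteq r$ or $r^-\sqsubseteq r$;
- $t\sqsubseteq r$, where $r$ is not composite and $\mathrm{rk}(t)\le\mathrm{rk}(r)$;
- $w\sqsubseteq r$, $rw\sqsubseteq r$, or $wr\sqsubseteq r$, where $w$ is a nonempty word of roles of rank below $\mathrm{rk}(r)$.

A *Horn-SROIQ TBox* is a TBox that has a ranking. Its *depth* is the least $d$ for which it has a ranking into $\{0,\dots,d\}$.

Role inclusions that are regular in the sense of Horrocks, Kutz, and Sattler (2006) are ranked by height in the regular order. The depth never exceeds $\|\mathcal T\|$. In Horn-SHOIQ, all complex inclusions have the form $rr\sqsubseteq r$, so the depth is $0$ for every role hierarchy. Horn-ALCHOIQ has no complex inclusions, and ELI has only axioms (i)–(iii).

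A *state* $s$ is a finite set of ground atoms. We assume that it lists its objects by atoms $\mathsf{obj}(a)$. Over a fixed signature, this predicate could also be defined by projection rules.

**Queries.** A *path query* has the form $q(\vec z)=\exists\vec y.\varphi$, where $\varphi$ is built with $\land$ and $\lor$ from atoms $\mathfrak A(x,x')$. Here $x,x'$ are variables, and $\mathfrak A$ is a finite automaton with one initial and one final state. Its transitions are labeled by roles, tests $A?$, or $\varepsilon$.

For an interpretation $\mathcal I$, the graph $\mathcal I\times\mathfrak A$ has an edge from $(e,p)$ to $(e',p')$ if some transition from $p$ to $p'$ is labeled

- by a role $r$ with $(e,e')\in r^{\mathcal I}$,
- by $A?$, where $e=e'\in A^{\mathcal I}$, or
- by $\varepsilon$, where $e=e'$.

The atom holds for $(e,e')$ if there is a path from $e$ in the initial state to $e'$ in the final state. We write $s,\mathcal T\models q(\vec a)$ if $q(\vec a)$ holds in all models of $s$ and $\mathcal T$.

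Path queries include all UCQs, with no restriction on non-simple roles. A constant $a$ in a query can be replaced by a quantified variable in a fresh concept that is made equal to $\{a\}$ by axioms (v).

**Rewritings.** A *Datalog$^\neg$-rewriting* of $\mathcal T$ and $q$ is a stratified program with a predicate $P_q$ that derives $P_q(\vec a)$ from $s$ exactly when $s,\mathcal T\models q(\vec a)$. This must hold for all states $s$ and all tuples $\vec a$ of their objects. The program may use additional constants, and auxiliary predicates that do not occur in states. A *Datalog-rewriting* contains neither negation nor inequality.

**PDDL and eKABs.** We follow Borgwardt et al. (2022). A *PDDL domain* consists of predicates, actions, and stratified rules with first-order bodies that define *derived predicates*. An action has parameters, a precondition, and universally quantified conditional effects that add or delete non-derived atoms. Conditions are first-order formulas, evaluated in the current state extended by its derived atoms. A *task* $(\Delta,\mathcal O,I,G)$ consists of a domain, a finite set of objects, an initial state, and a goal sentence. A *plan* is a sequence of applicable ground actions that leads from $I$ to a state satisfying $G$.

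An *eKAB domain* has a TBox $\mathcal T$ in place of the rules. Its conditions may contain atoms $[q(\vec z)]$, which hold for $\vec a$ in $s$ if $s,\mathcal T\models q(\vec a)$. We allow any path query here. The initial state and all states along a plan must be consistent with $\mathcal T$. The goal is a single closed-world atom, and every state lists all objects of $\mathcal O$. The depth of a domain is that of its TBox.

**Compilations.** The following notion goes back to Nebel (2000). We use the version of Borgwardt et al. (2022).

**Definition 2.** A *compilation scheme* for a class of eKAB domains is a tuple $(f_\delta,f_o,f_i,f_g)$ of functions such that $f_i$ and $f_g$ are computable in polynomial time, and each task $\Pi=(\Delta,\mathcal O,I,G)$ with $\Delta$ in the class has a plan iff the PDDL task
$$F(\Pi)=\big(f_\delta(\Delta),\ \mathcal O\cup f_o(\Delta),\ f_i(\mathcal O,I),\ f_g(\mathcal O,G)\big)$$
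has one. The *size* of the scheme on $\Delta$ is $\|f_\delta(\Delta)\|+|f_o(\Delta)|$. The scheme is *polynomial* if this is polynomial in $\|\Delta\|$. It *preserves plan size polynomially* if, for some polynomial $p$, a plan of length $\ell$ for $\Pi$ implies a plan of length at most $p(\ell)$ for $F(\Pi)$. It does so *exactly* if $p(\ell)=\ell+O(1)$.

The functions $f_\delta$ and $f_o$ need not be computable.

## 3 Compiling Role Inclusions into Automata

We first remove complex inclusions. Representing them by automata is standard (Horrocks and Sattler 2004; Horrocks, Kutz, and Sattler 2006), as is moving these automata into a path query (Ortiz, Rudolph, and Šimkus 2011). Horrocks and Sattler also bound the automata in terms of a depth. We need a finer bound, in which a hierarchy of transitive roles of any height counts as one level. Note that $n\le\beta(n,d)$ and $\beta(n,n)\le3^{n+1}$.

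**Lemma 1.** *For a Horn-SROIQ TBox of size at most $n$ and depth at most $d$, automata for all languages $L(r)$ can be computed in time $\beta(n,d)^{O(1)}$.*

*Proof.* The conditions on a ranking are weak and strict inequalities, so the least ranking is computable in polynomial time. Let $n_i$ be the total size of the inclusions whose right side has rank $i$. For $r$ of rank $i$, let $K(r)$ consist of the words derivable from $r$ by expanding only roles of rank $i$. We give a regular expression of size $O((n_i+1)^3)$ for $K(r)$.

Suppose that $r$ is composite. Let $E=\{r,r^-\}$ if $r^-\sqsubseteq r\in\mathcal T$, and $E=\{r\}$ otherwise. Let $U$, $V$, and $W$ collect the words $w$ of lower rank from the inclusions $wt\sqsubseteq t$, $w\sqsubseteq t$, and $tw\sqsubseteq t$ with $t\in E$, respectively. Put $K_0=U^*(E\cup V)W^*$. Then $K(r)=K_0^+$ if $rr\sqsubseteq r\in\mathcal T$, and $K(r)=K_0$ otherwise. Indeed, this language contains $r$, is closed under the relevant productions, and contains only derivable words. The expression has size $O(n_i+1)$.

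Suppose that $r$ is not composite. Let $D(r)$ contain $r$ and all roles reachable from it by productions $t\to t'$ in which $t$ is non-composite of rank $i$ and $t'$ is a single role. Then $|D(r)|\le n_i+1$. Let $J(r)$ be the union, over $t\in D(r)$, of $K(t)$ if $t$ is composite of rank $i$, and of $\{t\}$ otherwise. We have
$$K(r)=J(r)\cup\bigcup_t J(t)^+,$$
where $t$ ranges over the non-composite roles of rank $i$ in $D(r)$ with $tt\sqsubseteq t\in\mathcal T$. All these words are derivable. Conversely, follow a derivation tree from its root along productions $t\to t'$ of the above kind. If this ends in a leaf or a composite role, the word is in $J(r)$. Otherwise it ends in a production $t\to tt$. The leaves and composite roles first met below this point belong to $D(t)$, so the word is in $J(t)^+$.

We obtain $L(r)$ from $K(r)$ by substituting $L(t)$ for each role $t$ of lower rank. By the inequality of arithmetic and geometric means, the resulting expression has size at most
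$$\prod_{i=0}^d C(n_i+1)^3\le C^{d+1}\Big(1+\frac n{d+1}\Big)^{3(d+1)}\le\beta(n,d)^{O(1)}$$
for a constant $C$. Regular expressions translate into automata of linear size. ∎

**Lemma 2.** *Given such a TBox $\mathcal T$ and a path query $q$, one can compute in time $(\beta(n,d)+\|q\|)^{O(1)}$ a TBox $\mathcal T'$ without complex inclusions and a path query $q'$ with the following property. For all states $s$ that avoid the fresh names of $\mathcal T'$, we have $s,\mathcal T\models q(\vec a)$ iff $s,\mathcal T'\models q'(\vec a)$.*

*Proof.* Let $\mathfrak A_r$ be the automaton for $L(r)$. To obtain $q'$, replace each $r$-transition in $q$ by a copy of $\mathfrak A_r$.

To obtain $\mathcal T'$, delete the complex inclusions. For each axiom $\exists r.A\sqsubseteq B$, take fresh concept names $Z_p$ for the states of $\mathfrak A_r$, and add

- $A\sqsubseteq Z_p$ for the final state $p$, and $Z_p\sqsubseteq B$ for the initial state $p$;
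- $\exists t.Z_{p'}\sqsubseteq Z_p$ for each $t$-transition from $p$ to $p'$;
- $Z_{p'}\sqsubseteq Z_p$ for each $\varepsilon$-transition from $p$ to $p'$.

In a model of $\mathcal T$, the role $r$ contains exactly the pairs connected by a path with label in $L(r)$. Hence $q$ and $q'$ agree there. The model extends to $\mathcal T'$ if $Z_p$ denotes the elements from which some path accepted from state $p$ leads into $A$.

Conversely, let $\mathcal J$ be a model of $s$ and $\mathcal T'$. Obtain $\mathcal I$ by enlarging each role $r$ to the set of pairs connected by an $L(r)$-path in $\mathcal J$. This respects inverses and satisfies all role inclusions. The added axioms ensure (iii). The other axioms and $s$ remain true, because concepts and simple roles are unchanged and all other roles only grow. Thus $\mathcal I$ is a model of $s$ and $\mathcal T$, and it satisfies $q(\vec a)$ iff $\mathcal J$ satisfies $q'(\vec a)$. ∎

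## 4 A Polynomial Rewriting for Bounded Depth

Lemma 2 turns even a conjunctive query into a path query. A match can then use arbitrarily many anonymous elements, and nominals allow its paths to jump between different trees of a model.

**Theorem 1.** *Given a TBox without complex inclusions and a path query, a Datalog-rewriting can be computed in polynomial time.*

The proof is in Appendix A. One group of rules derives consequences of the TBox about objects and conjunctions of concept names. These consequences describe a forest-shaped model, with additional edges to and from its roots.

A second group derives *patterns*. A pattern records which pairs of a variable and an automaton state are connected using the edges of one subtree. Besides the query variables, it mentions only the top element of the subtree and two roots per query atom. These are the first and last root on the path for that atom. The part between them is handled by ordinary reachability between roots.

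A pattern therefore has polynomially many bits and fits into the arguments of a Datalog atom. Every rule is sound in all models, so there are no spurious matches that negation would have to remove.

Combining Theorem 1 with Lemma 2 gives our upper bound.

**Theorem 2.** *Given a Horn-SROIQ TBox in normal form, of size at most $n$ and depth at most $d$, and a path query $q$, a Datalog-rewriting can be computed in time $(\beta(n,d)+\|q\|)^{O(1)}$. In particular, this takes polynomial time for Horn-SHOIQ.*

**Corollary 1.** *Horn-SROIQ eKABs have a compilation scheme that preserves plan size exactly and has size $\beta(n,d)^{O(1)}$ on domains of size at most $n$ and depth at most $d$. It is polynomial for Horn-SHOIQ and for every fixed depth, and has size $2^{O(n)}$ in general.*

*Proof.* We adapt the generic compilation of Borgwardt et al. (2022, Theorem 1). As rules, take rewritings of all queries in the domain and of $\exists y.\bot(y)$, with disjoint auxiliary predicates. Call the answer predicate of the last query $P_\bot$. In our rewritings, no state predicate occurs in a rule head.

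Replace each $[q(\vec z)]$ by $P_q(\vec z)$, and restrict all parameters and quantified variables of actions to $\mathsf{obj}$. Add $\neg P_\bot$ to all preconditions and to the goal. Let $f_o$ supply the constants of the rules, and keep the initial state.

The original and rewritten conditions agree in every state. The conjuncts $\neg P_\bot$ say that all states along a plan are consistent with the TBox. Hence both tasks have the same plans. ∎

## 5 Non-Compilability for Unbounded Depth

We now show that the dependence on $\beta(n,d)$ cannot be avoided. As in earlier non-compilability proofs (Thiébaux, Hoffmann, and Nebel 2005; Borgwardt et al. 2022), the domain simulates a machine whose input is stored in the initial state.

For $b\ge2$ and $d\ge1$, let $\mathcal C_{b,d}$ consist of the inclusions
$$\underbrace{r_j\cdots r_j}_{b}\sqsubseteq r_{j+1}\qquad(0\le j<d)$$
and their inverses, where $r_0=\mathsf{next}$ and $r_d=\mathsf{jump}$. They have size $O(bd)$ and depth $d$, and they make $\mathsf{jump}$ connect elements that are $b^d$ steps apart. Kazakov (2008) used such chains to prove hardness for non-Horn logics.

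For $w\in\{0,1\}^k$, let $\mathcal O_w=\{o_0,\dots,o_{k+2}\}$. Besides the $\mathsf{obj}$-atoms, the state $I_w$ contains
$$\mathsf{next}(o_0,o_0),\quad \mathsf{next}(o_j,o_{j+1})\ \ (0\le j\le k+1),\quad \mathsf{Start}(o_{k+2}),$$
$$C_{\Box,0}(o_0),\quad C_{w_j,0}(o_j)\ \ (1\le j\le k),\quad C_{\mathsf{init},0}(o_{k+1}),\quad C_{\Box,0}(o_{k+2}).$$
This encoding does not depend on any machine, which is essential for the diagonalization below.

**Lemma 3.** *Let $K\subseteq\{0,1\}^*$ be decidable in time $2^{O(2^k)}$ on words of length $k$. There are an ELI TBox $\mathcal T_K$, a concept name $W$, and a constant $c_K\ge1$ such that, whenever $b^d\ge c_K2^k$ and $w\in\{0,1\}^k$,*
$$w\in K\quad\text{iff}\quad I_w,\ \mathcal T_K\cup\mathcal C_{b,d}\models W(o_{k+2}).$$
*The TBox $\mathcal T_K$ does not use $\bot$, and its only role names are $\mathsf{next}$ and $\mathsf{jump}$.*

The proof is in Appendix B. We choose $K$ by the halving argument familiar from circuit lower bounds (cf. Kannan 1982).

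Fix polynomial-time functions $f_i,f_g$ and a nullary predicate $g$. A *candidate* $(\Delta',\mathcal O',\ell)$ consists of a PDDL domain, a finite set of objects, and a number $\ell\ge1$. Its *cost* is $\ell\cdot(\|\Delta'\|+|\mathcal O'|)$. It *accepts* $w$ if
$$\big(\Delta',\ \mathcal O_w\cup\mathcal O',\ f_i(\mathcal O_w,I_w),\ f_g(\mathcal O_w,g)\big)$$
is a well-formed task that has a plan of length at most $\ell$.

**Lemma 4.** *There are $\gamma>0$ and a language $K$ decidable in time $2^{O(2^k)}$ such that, for all large $k$, no candidate of cost at most $\gamma2^k/k$ agrees with $K$ on all of $\{0,1\}^k$.*

*Proof.* Let $V_k$ contain the logical symbols, all names in $\mathcal O_w$, $f_i(\mathcal O_w,I_w)$, and $f_g(\mathcal O_w,g)$ for $w\in\{0,1\}^k$, and $2^k$ further names of each kind. Then $|V_k|=2^{O(k)}$. Every candidate of cost at most $2^k$ can be renamed into one over $V_k$ that accepts the same words of length $k$.

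There are $2^{O(k\sigma)}$ candidates over $V_k$ of cost at most $\sigma$. Choose a rational $\gamma\in(0,1]$ so small that, for $\sigma=\gamma2^k/k$ and large $k$, there are fewer than $2^{2^k}$.

Start with all these candidates and process the $2^k$ words of length $k$ in lexicographic order. Put a word into $K$ iff at most half of the remaining candidates accept it. Then discard the candidates that disagree with this decision. Each round leaves at most half of the candidates, so none survives all rounds.

It remains to bound the time for testing one candidate on one word. Put $m=\|\Delta'\|+|\mathcal O'|$. The task has $2^{O(k)}$ objects. Hence there are $2^{O(km)}$ ground actions and $2^{O(km\ell)}$ action sequences to try. Derived predicates and successor states can be computed by exhaustive evaluation in time $2^{O(km)}$. The goal has size $k^{O(1)}$ and can be evaluated in time $2^{k^{O(1)}+O(km)}$.

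Since $km\ell\le2^k$, one test takes time $2^{O(2^k)}$. The same bound then holds for the whole procedure. ∎

For this language $K$, let $\Delta_{b,d}$ be the eKAB domain with TBox $\mathcal T_K\cup\mathcal C_{b,d}$ and one parameterless action. The action has the precondition $\exists y.(\mathsf{Start}(y)\land[W(y)])$ and adds $g$. Every solvable task over this domain has a plan of length at most one.

**Theorem 3.** *Consider any compilation scheme, and define the domains $\Delta_{b,d}$ from its functions $f_i,f_g$. There is $c>0$ such that the following holds whenever $N=b^d$ is large enough and the scheme applies to $\Delta=\Delta_{b,d}$. Let $\ell\ge1$, and suppose that $F(\Pi)$ has a plan of length at most $\ell$ for every solvable task $\Pi$ over $\Delta$ with at most $\log_2N+3$ objects. Then*
$$\ell\cdot\big(\|f_\delta(\Delta)\|+|f_o(\Delta)|\big)\ \ge\ c\,\frac N{\log N}.$$

*Proof.* Let $k$ be maximal with $c_K2^k\le N$. For $w\in\{0,1\}^k$, Lemma 3 shows that $(\Delta,\mathcal O_w,I_w,g)$ is solvable iff $w\in K$. Hence the candidate $(f_\delta(\Delta),f_o(\Delta),\ell)$ agrees with $K$ on $\{0,1\}^k$. By Lemma 4, its cost exceeds $\gamma2^k/k\ge\gamma N/(2c_K\log_2N)$. ∎

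**Corollary 2.** *There is an absolute constant $\epsilon>0$ with the following property. For every compilation scheme for Horn-SROIQ eKABs that preserves plan size polynomially, all large $n$, and all $1\le d\le n$, the scheme has size at least $\beta(n,d)^\epsilon$ on some domain of size at most $n$ and depth at most $d$.*

*In particular, its worst-case size is $2^{\Omega(n)}$. For each fixed depth $d\geq1$, its worst-case size is $\Omega(n^d/\log n)$. These bounds also hold for schemes restricted to instance queries over ELI with acyclic role inclusions.*

*Proof.* For such a scheme, $\ell$ in Theorem 3 can be taken constant. We have $\|\Delta_{b,d}\|\le\kappa bd+c_0$, where $\kappa$ is absolute and $c_0$ depends only on $K$. For $n\ge\max\{2c_0,4\kappa\}$, put
$$d'=\min\{d,\lfloor n/(4\kappa)\rfloor\},\qquad b=\lfloor n/(2\kappa d')\rfloor\ge2.$$
Then $\Delta_{b,d'}$ has size at most $n$ and depth at most $d$.

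With absolute constants, $d+1=O(d')$ and $2+n/(d+1)\le2+2\kappa(b+1)\le b^{O(1)}$. Thus $N=b^{d'}\ge\beta(n,d)^{2\epsilon}\geq n^{2\epsilon}$ for an absolute $\epsilon>0$. For large $n$, Theorem 3 gives size at least $\sqrt N\ge\beta(n,d)^\epsilon$.

Taking $d=n$ gives $2^{\Omega(n)}$. For fixed $d$, we have $N=\Theta(n^d)$, and Theorem 3 gives $\Omega(n^d/\log n)$. ∎

**Corollary 3.** *The size bounds of Corollary 2 also hold for Datalog$^\neg$-rewritings of instance queries, with TBoxes in place of domains.*

*Proof.* Define $K$ from $f_i(\mathcal O,I)=I$ and $f_g(\mathcal O,G)=G$. Let $\mathcal R$ be a rewriting of $\mathcal T_K\cup\mathcal C_{b,d}$ and $q(z)=W(z)$.

Turn $\mathcal R$ into PDDL rules by renaming its predicates and adding a copying rule for each of the constantly many predicates of $I_w$. Add an action with precondition $\exists y.(\mathsf{Start}(y)\land P_q(y))$ and effect $g$. With the constants of $\mathcal R$ and $\ell=1$, this is a candidate of cost $O(\|\mathcal R\|)$. It agrees with $K$ on $\{0,1\}^k$ whenever $c_K2^k\le N=b^d$.

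Hence $\|\mathcal R\|=\Omega(N/\log N)$, and we choose the parameters as before. ∎

If one only wants to remove the complexity assumption from Theorems 5 and 6 of Borgwardt et al. (2022), which also cover SH and ALCI, a standard diagonalization is enough. Their proofs derive $\mathrm{2ExpTime}\subseteq\mathrm{ExpTime}/\mathrm{poly}$ from a polynomial scheme. This inclusion is false: apply the halving argument to all pairs of a machine and an advice string that are encoded in fewer than $2^k$ bits, running each for $2^{2^k}$ steps. Theorem 3 additionally gives the growth rate at every depth, for a much smaller Horn logic.

## 6 Conclusion

Horn-SHOIQ eKABs compile into PDDL with polynomial overhead and unchanged plans. For Horn-SROIQ domains of size $n$ and depth $1\le d\le n$, the optimal worst-case size among schemes that preserve plan size polynomially is $\beta(n,d)^{\Theta(1)}=(2+n/d)^{\Theta(d)}$. Adding nominals, at-most-one restrictions, and path queries to ELI with role chains therefore changes this worst case only polynomially.

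We have not determined the optimal constant in the exponent. Our lower bound does not exclude small compiled domains with exponentially long plans. Finally, our rewritings use predicates of large arity, and we have not evaluated them in a planner.

## A Proof of Theorem 1

Let $\mathcal T$ be a TBox without complex inclusions, $q$ a path query, and $s$ a state. We first give inference rules over sets and then translate them into Datalog. The rules for the TBox adapt known calculi (Kazakov 2009; Ortiz, Rudolph, and Šimkus 2010; Carral, Dragoste, and Krötzsch 2018). We include the model construction because the proof for queries depends on its exact shape.

### A.1 Encoding the TBox

We assume that $\mathcal T$ mentions an object, adding a tautology $\{o\}\sqsubseteq\top$ if necessary. We treat $\top$ as an ordinary concept name, defined by an axiom (i) with $k=0$. For each role $r$, we add a concept name $\mathsf{Self}_r=\mathsf{Self}_{r^-}$, and consider only interpretations in which it denotes $\exists r.\mathsf{Self}$. Axioms (vi) thereby become axioms (i).

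A *type* $X,Y$ is a set of concept names, taken from $\mathcal T$, $q$, the names $\mathsf{Self}_r$, and $\bot$. It denotes their intersection, so $\emptyset$ denotes the whole domain. A *node* $u,v,w$ is a type or an object of $s$ or $\mathcal T$. An object denotes a singleton. We write $A$ for the type $\{A\}$.

The letters $R,S$ range over sets of roles, which may also contain a symbol $\mathsf{id}=\mathsf{id}^-$ for the identity relation. We put $R^-=\{r^-\mid r\in R\}$. The rules derive facts with the following meaning in a model $\mathcal I$.

| Fact | Meaning |
|---|---|
| $u\preceq v$ | $u^{\mathcal I}\subseteq v^{\mathcal I}$ |
| $u\to_Rv$ | for each $e\in u^{\mathcal I}$ there is $e'\in v^{\mathcal I}$ with $(e,e')\in r^{\mathcal I}$ for all $r\in R$ |
| $\mathsf{real}(u)$ | $u^{\mathcal I}$ is nonempty |
| $\mathsf{one}(u)$ | $u^{\mathcal I}$ is a singleton |
| $\mathsf{clash}$ | false |

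The structural rules are as follows. Semicolons separate rules.

- (S1) $u\preceq u$; $\ u\preceq\emptyset$; $\ X\preceq Y$ for $Y\subseteq X$; $\ u\preceq v,\ v\preceq w\Rightarrow u\preceq w$; $\ u\preceq X,\ u\preceq Y\Rightarrow u\preceq X\cup Y$
- (S2) $u'\preceq u,\ u\to_Rv,\ v\preceq v'\Rightarrow u'\to_Rv'$
- (S3) $\mathsf{one}(a)$ for objects $a$; $\ \mathsf{one}(u)\Rightarrow\mathsf{real}(u)$; $\ \mathsf{real}(u),\ u\to_Rv\Rightarrow\mathsf{real}(v)$
- (S4) $\mathsf{real}(u),\ u\preceq v,\ \mathsf{one}(v)\Rightarrow v\preceq u,\ \mathsf{one}(u)$
- (S5) $\mathsf{real}(u),\ u\to_Rv,\ \mathsf{one}(v)\Rightarrow v\to_{R^-}u$
- (S6) $u\to_Rv,\ u\to_Sv,\ \mathsf{one}(v)\Rightarrow u\to_{R\cup S}v$
- (S7) $\mathsf{one}(u),\ u\to_Rv,\ v\to_Su\Rightarrow u\to_{R\cup S^-}v$
- (S8) $u\preceq X\Rightarrow u\to_Ru$, where $R=\{\mathsf{id}\}\cup\{r\mid\mathsf{Self}_r\in X\}$
- (S9) $u\to_Rv,\ \mathsf{id}\in R\Rightarrow u\preceq v,\ u\preceq\{\mathsf{Self}_r\mid r\in R,\ r\ne\mathsf{id}\}$
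- (S10) $\mathsf{real}(u),\ u\preceq\bot\Rightarrow\mathsf{clash}$
- (S11) $A(a)\Rightarrow a\preceq A$; $\ r(a,a')\Rightarrow a\to_{\{r\}}a'$

For axioms of the forms (i), (ii), and (iii), we use (T1), (T2), and (T3)–(T4), respectively.

- (T1) $\{A_1,\dots,A_k\}\preceq B$
- (T2) $A\to_{\{r\}}B$
- (T3) $u\to_Rv,\ r\in R,\ v\preceq A\Rightarrow u\preceq B$
- (T4) $u\to_RX,\ r^-\in R,\ u\preceq A\Rightarrow u\to_RX\cup\{B\}$

For an axiom $A\sqsubseteq{\le}1\,r.B$, let $\Gamma$ abbreviate the premises $u\preceq A$, $u\to_Rv$, $u\to_Sw$, $r\in R\cap S$, $v\preceq B$, and $w\preceq B$.

- (T5) $\Gamma\Rightarrow u\to_{R\cup S}v\cup w$, if $v$ and $w$ are types
- (T6) $\Gamma,\ \mathsf{real}(u),\ \mathsf{one}(v)\Rightarrow v\preceq w,\ u\to_{R\cup S}v$
- (T7) $u\to_Rv,\ v\to_Sw,\ r\in R^-\cap S,\ u\preceq B,\ v\preceq A,\ w\preceq B\Rightarrow u\preceq w,\ u\to_{R\cup S^-}v$
- (T8) $\mathsf{real}(u),\ u\to_Rv,\ r^-\in R,\ u\preceq B,\ v\preceq A,\ \mathsf{one}(v)\Rightarrow\mathsf{one}(u)$

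The remaining axioms give these rules.

- (T9) $A\preceq a$ for $A\sqsubseteq\{a\}$; $\ a\preceq A$ for $\{a\}\sqsubseteq A$
- (T10) $u\to_Rv\Rightarrow u\preceq\bot$, for $\mathsf{Disj}(r,t)$ with $\{r,t\}\subseteq R$ or $\{r,t\}\subseteq R^-$
- (T11) $u\to_Rv,\ t\in R\Rightarrow u\to_{R\cup\{r\}}v$, for $t\sqsubseteq r$

Every derived fact holds in all models of $s$ and $\mathcal T$. In (T5) and (T6), the at-most restriction makes the two witnesses equal. In (T7), it makes the witness in $w$ equal to the starting element in $u$. In (T8), all elements of $u$ are $r$-successors in $B$ of a single element of $A$. Soundness of the other rules is immediate from the table.

### A.2 Constructing a Model

Suppose that $\mathsf{clash}$ is not derived. In this subsection, all facts mentioned are derived facts.

Call $u$ and $v$ *equivalent* if $u\preceq v\preceq u$. Replacing a node by an equivalent one preserves derivability. This follows from (S1) and (S2) for $\preceq$ and $\to_R$, from (S8), (S2), and (S3) for $\mathsf{real}$, and then from (S4) for $\mathsf{one}$. We therefore identify equivalent nodes, writing $[v]$ for the class of $v$ where needed.

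A *root* is a class $[v]$ with $\mathsf{one}(v)$. Every other class consists of types only.

A *requirement* of $u$ is a pair $(R,v)$ with $u\to_Rv$. Put $(R,v)\le(S,w)$ if $R\subseteq S$ and $w\preceq v$. This is a partial order on a finite set.

The domain of $\mathcal M$ is a forest whose elements $e$ have labels $\lambda(e)$. It contains each root, labeled by itself. An element $e$ has a child $e(R,v)$ with label $v$ for every maximal requirement $(R,v)$ of $\lambda(e)$ such that

- $\mathsf{id}\notin R$ and $v$ is not a root, and
- if $e$ is itself a child $e_0(S,w)$, then $(R,v)\not\le(S^-,\lambda(e_0))$.

All labels are real by (S3). The roles between two elements are given by sets $\rho(e,e')$, where always $\rho(e',e)=\rho(e,e')^-$.

- *Loops:* $\rho(e,e)=\{\mathsf{id}\}\cup\{r\mid\lambda(e)\preceq\mathsf{Self}_r\}$.
- *Tree edges:* $\rho(e,e(R,v))=R$.
- *Links:* if $v$ is a root and $e$ is neither $v$ nor a child of $v$, then $\rho(e,v)$ is the union of all $R$ with $\lambda(e)\to_Rv$.

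All other sets $\rho(e,e')$ are empty. For two distinct roots, the two applicable definitions agree by (S5). Finally, put
$$a^{\mathcal M}=[a],\qquad A^{\mathcal M}=\{e\mid\lambda(e)\preceq A\},\qquad r^{\mathcal M}=\{(e,e')\mid r\in\rho(e,e')\}.$$

We use two properties. The first follows from (S4), and the second from (S8), (S6), and (S5).

- (P1) If $\lambda(e)\preceq v$ for a root $v$, then $e=v$.
- (P2) If $\rho(e,e')\neq\emptyset$ and $e'$ is not the parent of $e$, then $\lambda(e)\to_{\rho(e,e')}\lambda(e')$.

**Lemma 5.** *$\mathcal M$ is a model of $s$ and $\mathcal T$.*

*Proof.* The concept $\bot$ is empty by (S10), and each $\mathsf{Self}_r$ has its intended meaning. Concept atoms of $s$ hold by (S11). An atom $r(a,a')$ holds through a link if $[a]\ne[a']$, and otherwise through a loop, by (S8), (S6), and (S9). Predicates that occur only in $s$ can be interpreted as $s$ demands.

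Axioms (i) hold by (T1), and axioms (v) by (T9) and (P1). A violation of (vii) would give a clash by (P2), (T10), and (S10).

Consider $t\sqsubseteq r$. By closure under inversion, it suffices to check the three kinds of pairs in the direction in which they were defined. Rule (T11) adds $r$ to the relevant requirement. The claim follows by (S9) for loops, by maximality for tree edges, and by definition for links.

*Axiom (ii).* Let $e\in A^{\mathcal M}$. By (T2) and (S2), $\lambda(e)$ has a maximal requirement $(R,v)\ge(\{r\},B)$.

- If $\mathsf{id}\in R$, then $e$ is its own witness by (S9).
- Suppose that $\mathsf{id}\notin R$ and $v$ is a root. Then $v\neq e$, since otherwise (S8) and (S6) would contradict maximality. If $e$ is a child $v(S,w)$, then (S7) and the maximality of $(S,w)$ give $R^-\subseteq S$. Otherwise the link from $e$ to $v$ contains $R$. In both cases $v$ is a witness.
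- In the remaining case, either the child $e(R,v)$ exists and is a witness, or the second condition on children fails and the parent of $e$ is a witness.

*Axiom (iii).* Let $r\in\rho(e,e')$ and $e'\in A^{\mathcal M}$. If $e'$ is not the parent of $e$, then (P2) and (T3) give $e\in B^{\mathcal M}$. Otherwise $e=e'(R,X)$ for a type $X$, with $r^-\in R$. By (T4) and maximality, $X$ is equivalent to $X\cup\{B\}$, so again $e\in B^{\mathcal M}$.

*Axiom (iv).* Suppose that $e\in A^{\mathcal M}$ has distinct $r$-successors $e_1,e_2\in B^{\mathcal M}$.

First let $e_1$ be the parent of $e$, say $e=e_1(R,v)$. Put $u=\lambda(e_1)$, $S=\rho(e,e_2)$, and $w=\lambda(e_2)$. By (P2), (T7), and the maximality of $(R,v)$, we have $u\preceq w$ and $S\subseteq R^-$. Thus $\mathsf{id}\notin S$, so $e_2\ne e$. Also $(S,w)\le(R^-,u)$, so $e_2$ is not a child of $e$. As $e$ is not a root, $e_2$ must be a root. Now (P1) gives $e_1=e_2$, a contradiction.

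By symmetry, it remains to consider the case that neither $e_1$ nor $e_2$ is the parent of $e$. Put $u=\lambda(e)$, $(R,v)=(\rho(e,e_1),\lambda(e_1))$, and $(S,w)=(\rho(e,e_2),\lambda(e_2))$. Then $\Gamma$ holds by (P2).

If $e$ is a root and is joined to $e_j$ by a link, then $e_j$ is a root by (P2) and (T8). Hence each $e_j$ that is not a root is either $e$ itself or a child of $e$.

- Suppose that one of the two, say $e_1$, is a root. Rule (T6) gives $v\preceq w$ and $u\to_{R\cup S}v$. If $e_2$ is a root, then $e_1=e_2$ by (P1). If $e_2=e$, then $\mathsf{id}\in S$, and (S9) and (P1) give $e_1=e_2$. If $e_2$ is a child of $e$, then maximality of $(S,w)$ gives $w=v$, although $w$ is not a root.
- Suppose that neither is a root. Then $v$ and $w$ are types, and one of the two elements, say $e_1$, is a child of $e$. By (T5) and maximality, $(R,v)=(R\cup S,[v\cup w])$. Hence $\mathsf{id}\notin S$, so $e_2$ is a child as well. Its maximality gives $(S,w)=(R,v)$, and thus $e_1=e_2$.

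All cases are contradictory. ∎

### A.3 Encoding Path Queries

Let $q$ have answer variables $z_1,\dots,z_k$, quantified variables $\vec y$, and $\ell\ge1$ atoms. Let $\mathfrak A$ be the disjoint union of its automata, with state set $Q$. Introduce further variables $z_{k+1},\dots,z_m$, where $m=k+2\ell$, and put $\mathit{Var}=\{z_1,\dots,z_m\}\cup\vec y$. One more variable $c$ stands for the current element.

A *pattern* is a binary relation on $(\{c\}\cup\mathit{Var})\times Q$. An assignment $h$ into $\mathcal I$ *satisfies* a pattern if, for each of its pairs $((x,p),(x',p'))$, there is a path from $(h(x),p)$ to $(h(x'),p')$ in $\mathcal I\times\mathfrak A$. We identify each atom of $q$ with the pair formed by its variables and its initial and final states.

Summarizing excursions into a subtree by pairs of automaton states is a known device (Bienvenu, Ortiz, and Šimkus 2015). Patterns also track query variables and roots. We use the following patterns.

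- $\mathrm{Eq}(x,x')$ connects $(x,p)$ and $(x',p)$ in both directions, for all $p\in Q$.
- $\mathrm{Loc}(x,X)$ contains $((x,p),(x,p'))$ for each transition from $p$ to $p'$ labeled by $\varepsilon$, by $A?$ with $A\in X$, or by $r$ with $\mathsf{Self}_r\in X$.
- $\mathrm{Step}(x,R,x')$ contains, for each $r$-transition from $p$ to $p'$, the pair $((x,p),(x',p'))$ if $r\in R$, and the pair $((x',p),(x,p'))$ if $r\in R^-$.
- $\mathrm{Up}_R(\Phi)$ is obtained from $\Phi$ by renaming $c$ to a fresh $c'$, adding $\mathrm{Step}(c,R,c')$, taking the transitive closure, and deleting all pairs that mention $c'$.

Below, $\vec v=(v_1,\dots,v_m)$ is a tuple of nodes, and every rule that mentions it has the additional premises $\mathsf{one}(v_1),\dots,\mathsf{one}(v_m)$.

The fact $\mathsf{match}(u,\vec v,\Phi)$ means that the $v_i^{\mathcal I}$ are singletons and that, for each $e\in u^{\mathcal I}$, some assignment $h$ with $h(c)=e$ and $h(z_i)\in v_i^{\mathcal I}$ for all $i$ satisfies $\Phi$. The fact $\mathsf{reach}_{p,p'}(v,w)$ means that $v$ and $w$ denote singletons $\{e\}$ and $\{e'\}$, and that there is a path from $(e,p)$ to $(e',p')$.

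- (Q1) $\mathsf{match}(u,\vec v,\mathrm{Eq}(c,y))$ for $y\in\vec y$
- (Q2) $u\preceq v_i\Rightarrow\mathsf{match}(u,\vec v,\mathrm{Eq}(c,z_i))$
- (Q3) $u\preceq X\Rightarrow\mathsf{match}(u,\vec v,\mathrm{Loc}(c,X))$
- (Q4) $u\to_Rv_i\Rightarrow\mathsf{match}(u,\vec v,\mathrm{Step}(c,R,z_i))$
- (Q5) $u\to_Rw,\ \mathsf{match}(w,\vec v,\Phi)\Rightarrow\mathsf{match}(u,\vec v,\mathrm{Up}_R(\Phi))$
- (Q6) $\mathsf{real}(w),\ \mathsf{match}(w,\vec v,\Phi)\Rightarrow\mathsf{match}(\emptyset,\vec v,\mathrm{Up}_\emptyset(\Phi))$
- (Q7) $\mathsf{match}(u,\vec v,\Phi),\ \mathsf{match}(u,\vec v,\Psi)\Rightarrow\mathsf{match}(u,\vec v,(\Phi\cup\Psi)^+)$, if no $y\in\vec y$ occurs in both $\Phi$ and $\Psi$
- (Q8) $\mathsf{match}(\emptyset,\vec v,\Phi),\ ((z_i,p),(z_j,p'))\in\Phi\Rightarrow\mathsf{reach}_{p,p'}(v_i,v_j)$
- (Q9) $\mathsf{reach}_{p,p'}(u,v),\ \mathsf{reach}_{p',p''}(v,w)\Rightarrow\mathsf{reach}_{p,p''}(u,w)$
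- (Q10) $\mathsf{reach}_{p,p'}(v_i,v_j)\Rightarrow\mathsf{match}(\emptyset,\vec v,\{((z_i,p),(z_j,p'))\})$
- (Q11) $\mathsf{match}(\emptyset,\vec v,\Phi)\Rightarrow P_q(v_1,\dots,v_k)$, if $v_1,\dots,v_k$ are objects and $\varphi$ is true when exactly its atoms in $\Phi$ are true
- (Q12) $\mathsf{clash}\Rightarrow P_q(a_1,\dots,a_k)$ for all objects $a_1,\dots,a_k$

These rules are sound. For (Q5) and (Q6), take the assignment that the premise provides for a witness in $w$, and let $c'$ denote that witness. For (Q7), the two assignments agree on $c$ and all $z_i$. They can be merged because the patterns share no other variable. For (Q8) and (Q11), recall that $\emptyset$ denotes the nonempty domain, and that $\varphi$ is monotone. The other cases are immediate. Hence, if $P_q(\vec a)$ is derived, then $s,\mathcal T\models q(\vec a)$.

For completeness, we may assume by (Q12) that there is no clash, so that $\mathcal M$ is defined. Call a path in $\mathcal M\times\mathfrak A$ *covered by $\vec v$* if every root that it visits is among $[v_1],\dots,[v_m]$. Paths of length zero are allowed.

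**Lemma 6.** *Suppose that $\mathsf{one}(v_i)$ is derived for all $i$, and let $h$ map $\mathit{Var}$ into $\mathcal M$ with $h(z_i)=[v_i]$. Then some fact $\mathsf{match}(\emptyset,\vec v,\Phi)$ is derived in which $\Phi$ contains every pair $((x,p),(x',p'))$ over $\mathit{Var}$ that has a covered path from $(h(x),p)$ to $(h(x'),p')$.*

*Proof.* Fix one covered path for each such pair. Let $D$ be a finite set of elements that contains the range of $h$ and all elements on these paths, and is closed under taking parents. We define a graph $H$ on $(D\uplus\mathit{Var})\times Q$, treating the elements of $D$ as additional variables. Each $e\in D$ *contributes* the following edges:

1. $\mathrm{Eq}(e,x)$ for each $x\in\mathit{Var}$ with $h(x)=e$;
2. $\mathrm{Loc}(e,X)$, where $X=\{A\mid\lambda(e)\preceq A\}$;
3. $\mathrm{Step}(e,R,z_i)$ for each derived fact $\lambda(e)\to_Rv_i$;
4. $\mathrm{Step}(e,R,e')$ for each child $e'=e(R,w)$ in $D$.

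Every edge of a fixed path is simulated in $H$. Steps that stay at one element are covered by item 2, and tree edges by item 4. Any other step follows a link, in one of its two directions, between an element $e$ and a root. Since the path is covered, this root is some $[v_i]$. By (P2), the step is simulated through $z_i$, using $\mathrm{Step}(e,\rho(e,[v_i]),z_i)$ and $\mathrm{Eq}([v_i],z_i)$. Adding $\mathrm{Eq}$-edges at both ends shows that each required pair is connected by a nonempty path in $H$.

Let $H_e$ consist of the edges contributed by $e$ and its descendants in $D$. Call $(\{e\}\cup\mathit{Var})\times Q$ the *boundary* of $H_e$. Let $\Phi_e$ be the set of pairs of boundary vertices connected by a nonempty path in $H_e$, with $e$ renamed to $c$. We show by induction from the leaves of $D$ that $\mathsf{match}(\lambda(e),\vec v,\Phi_e)$ is derived.

Split $H_e$ into the following pieces: each set contributed by $e$ under items 1–3, and the graph $H_{e'}\cup\mathrm{Step}(e,R,e')$ for each child $e'=e(R,w)$ in $D$. Pieces of the first kind are derived as patterns by (Q1)–(Q4). For a piece of the second kind, the connections between boundary vertices are exactly $\mathrm{Up}_R(\Phi_{e'})$. This pattern is derived by the induction hypothesis and (Q5).

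Distinct pieces share only boundary vertices. Therefore $\Phi_e$ is the transitive closure of the union of these patterns. A variable $y\in\vec y$ occurs in at most one piece, because its only edges are $\mathrm{Eq}(h(y),y)$. Starting from the pattern of item 2, which contains no such variable, we can thus join all pieces by (Q7) and obtain $\Phi_e$.

Finally, the graphs $H_e$ for distinct roots $e\in D$ share only vertices $(z_i,p)$. Applying (Q6) to each of these roots and joining the results by (Q7) gives the required pattern. ∎

**Lemma 7.** *If $\mathsf{one}(v)$ and $\mathsf{one}(w)$ are derived and $\mathcal M\times\mathfrak A$ has a path from $([v],p)$ to $([w],p')$, then $\mathsf{reach}_{p,p'}(v,w)$ is derived.*

*Proof.* If the path has no root in its interior, it is covered by $(v,w,\dots,w)$, and Lemma 6 and (Q8) apply. In general, cut the path at its interior roots and combine the segments by (Q9). ∎

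Now let $s,\mathcal T\models q(\vec a)$. By Lemma 5, some assignment $h$ with $h(z_i)=[a_i]$ for $i\le k$ satisfies $\varphi$ in $\mathcal M$. Fix a path for every atom that is true under $h$.

Put $v_i=a_i$ for $i\le k$. If the $j$-th atom is true and its path visits a root, let $v_{k+2j-1}$ and $v_{k+2j}$ represent the first and last root on the path. Fill the remaining positions with arbitrary objects, and extend $h$ by $h(z_i)=[v_i]$.

Let $\Phi$ be the pattern from Lemma 6. It contains each true atom whose path visits no root. For every other true atom, the part of the path up to its first root and the part from its last root are covered, so $\Phi$ contains the two corresponding pairs.

Lemma 7 and (Q10) provide the pair for the middle part. This pair mentions no variable of $\vec y$, so (Q7) can add it, and the transitive closure then contains the atom. After doing this for all true atoms, (Q11) derives $P_q(\vec a)$.

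### A.4 From Sets to Datalog

The rules above are instances of polynomially many schemas that do not depend on $s$. The schemas are indexed by axioms, names, variables, and at most three automaton states. They have variables for nodes, role sets, and patterns. We encode these by bit vectors, following Ortiz, Rudolph, and Šimkus (2010), and evaluate side conditions by circuits over two constants (cf. Gottlob and Schwentick 2012).

Role sets and patterns are subsets of universes of polynomial size. We represent them by their characteristic vectors over the constants $0$ and $1$. An object $a$ is represented by $(a,0,0,\dots,0)$, and a type with characteristic vector $\vec b$ by $(0,1,\vec b)$. The second component distinguishes the two kinds of nodes, even if $0$ or $1$ is an object of $s$.

The set of all nodes is defined by rules from $\mathsf{obj}$, the objects of $\mathcal T$, and the facts $\mathsf{bit}(0)$ and $\mathsf{bit}(1)$. Each schema variable becomes a tuple of Datalog variables, restricted to nodes or bit vectors as appropriate.

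All side conditions and operations on sets, including transitive closure and the evaluation of $\varphi$, are polynomial-time functions of the bit positions, given $\mathcal T$ and $q$. Hence NAND circuits for them can be constructed in polynomial time. Add the four facts that form the truth table of a ternary predicate $\mathsf{nand}$. A circuit is then expressed in a rule body by one $\mathsf{nand}$-atom and one fresh variable per gate.

The resulting program is positive and is computed in polynomial time. On the predicates that encode our facts, its least model contains exactly the encodings of the derived facts. By Section A.3, it is a rewriting of $\mathcal T$ and $q$. This proves Theorem 1. ∎

If unique names are required, one further rule suffices. It derives $\mathsf{clash}$ from $a\preceq a'$ for distinct original objects $a,a'$. This rule is then sound, and if it does not fire, $\mathcal M$ keeps these objects distinct. It uses an inequality, which is available in PDDL and expressible in Datalog$^\neg$.

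## B Proof of Lemma 3

Deterministic time $2^{O(S(k))}$ equals alternating space $O(S(k))$ for $S(k)\geq\log k$ (Chandra, Kozen, and Stockmeyer 1981). Hence $K$ is accepted by a one-tape alternating machine $M$ that uses $O(2^k)$ cells.

We assume that the states of $M$ are partitioned into existential, universal, and accepting ones, and that $M$ has two total transition functions $\delta_0,\delta_1$. Halting configurations are their own successors. The *accepting configurations* form the least set that contains all configurations with an accepting state, all existential ones with a successor in the set, and all universal ones with both successors in the set.

The machine starts on the blank cell to the right of its input. Its initial state $p_0$ is not accepting, and $\delta_0$ and $\delta_1$ agree on it.

Put $N=b^d$. We use a tape of $N+1$ cells, with the head initially on the second cell from the right. Choose $c_K$ such that, for $N\ge c_K2^k$, the first and last cell are blank and never visited.

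**The TBox.** A *symbol* is a tape symbol or a pair of a state and a tape symbol. We write $\mathsf{init}$ for $(p_0,\Box)$. A *letter* is a pair $(\sigma,i)$ of a symbol and a bit, and has a concept name $C_{\sigma,i}$.

For three letters $\alpha_1,\alpha_2,\alpha_3$ of which at most one contains a state, let $\tau(\alpha_1,\alpha_2,\alpha_3)$ be the next symbol of the middle cell. If a head is present, its bit selects the transition function. On other triples, $\tau$ is arbitrary.

The TBox $\mathcal T_K$ has the following axioms, for all bits $i,j$, letters $\alpha_1,\alpha_2,\alpha_3$, and symbols $\sigma$:

1. $\mathsf{Start}\sqsubseteq\exists\mathsf{next}.G_i$ and $G_j\sqsubseteq\exists\mathsf{next}.G_i$;
2. $G_i\sqcap\exists\mathsf{jump}^-.\big(C_{\alpha_3}\sqcap\exists\mathsf{next}^-.(C_{\alpha_2}\sqcap\exists\mathsf{next}^-.C_{\alpha_1})\big)\sqsubseteq C_{\tau(\alpha_1,\alpha_2,\alpha_3),i}$;
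3. $C_{\sigma,i}\sqsubseteq W$, if $\sigma$ contains an accepting state;
4. $\exists\mathsf{next}.(C_{\sigma,i}\sqcap W)\sqsubseteq W$, if $\sigma$ contains no universal state;
5. $\exists\mathsf{next}.(C_{\sigma,0}\sqcap W)\sqcap\exists\mathsf{next}.(C_{\sigma,1}\sqcap W)\sqsubseteq W$, if $\sigma$ contains a universal state.

Introducing names for the subconcepts on the left brings these axioms into normal form without changing their consequences over the original names. They depend only on $M$.

**The Least Model.** Extend $I_w$ by an infinite binary $\mathsf{next}$-tree with root $o_{k+2}$, in which the $i$-th child of each element belongs to $G_i$. Interpret $r_j$ as the $b^j$-fold composition of $\mathsf{next}$, and close the concepts under axioms 2–5. Call the result $\mathcal J$.

This is a model of $I_w$ and $\mathcal T_K\cup\mathcal C_{b,d}$. It maps homomorphically into every model: choose the images of children by axiom 1, and observe that all other facts are forced. Hence $W(o_{k+2})$ is entailed iff it holds in $\mathcal J$.

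Each element of $\mathcal J$ has exactly one $\mathsf{next}$-predecessor, where $o_0$ is its own. By induction on the depth in the tree, each element therefore carries exactly one letter.

Fix a branch. Give position $0$ to $o_{k+2}$, position $t>0$ to the element at depth $t$, and position $-t$ to the $t$-th predecessor of $o_{k+2}$. For $j\geq0$, *block $j$* consists of the $N+1$ positions ending at $j(N+1)$. Block $0$ spells the initial configuration, and all earlier positions are blank.

By axiom 2, the symbol at a position $t>0$ is obtained by applying $\tau$ to the letters at $t-N-2$, $t-N-1$, and $t-N$. This window is centered on the same cell in the preceding block. At either end of the tape, it includes a boundary cell of an adjacent block, which is blank by induction on $t$. It follows that block $j+1$ spells the $\delta_i$-successor of block $j$, where $i$ is the bit at the head position of block $j$.

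**Acceptance.** For an element $e$ that ends a block, let $\mathrm{conf}(e)$ be the configuration in the next block. It is the same on all branches through $e$. We claim that $e\in W^{\mathcal J}$ iff $\mathrm{conf}(e)$ is accepting.

For the direction from right to left, we use induction on the definition of acceptance. If $\mathrm{conf}(e)$ has an accepting state, axiom 3 applies at its head position, and axiom 4 propagates $W$ back to $e$.

Otherwise, choose two siblings below $e$ at the head position of the next block, with bits $0$ and $1$. Choose ends $e_0$ and $e_1$ of that block below them. Then $\mathrm{conf}(e_i)$ is the $\delta_i$-successor of $\mathrm{conf}(e)$. By induction, one of $e_0,e_1$ is in $W^{\mathcal J}$, and both are if the state is universal. Axioms 4 and 5 propagate $W$ back to $e$.

For the converse, we use induction on the derivation of $W(e)$. There is nothing to show if $\mathrm{conf}(e)$ has an accepting state. Otherwise, axiom 3 applies neither to $e$, which is blank, nor anywhere in the next block.

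Trace the derivation through that block along axioms 4 and 5. This gives a block end $e_i$ with a shorter derivation of $W(e_i)$, on a branch that has bit $i$ at the head position. Such an element exists for some $i$, and for both values of $i$ if the state is universal. By induction, the corresponding successors of $\mathrm{conf}(e)$ are accepting, and hence so is $\mathrm{conf}(e)$.

Finally, $\mathrm{conf}(o_{k+2})$ is the unique successor of the initial configuration. It is accepting iff $w\in K$. ∎
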